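\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Optimal Linear Regression Tomography via Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short and self-contained proof is given of the theorem of Qi
\emph{et al.} on linear regression estimation (LRE) of quantum states.
The theorem bounds the mean squared error (MSE) in terms of the
measurement bases. For $N$ copies of a 2-qubit state, it identifies the
least value of this bound as $75/N$, or $99/N$ under local measurements.
Both minima are obtained here by expanding one square, with no
optimization over eigenvalues. The same identity characterizes the
optimal measurement sets and applies to any number of subsystems. All
the bounds hold at finite $N$.
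\end{abstract}

\maketitle

Quantum state tomography has to recover a density matrix from finitely
many random outcomes. Before running an experiment, one would therefore
like to know how large the error can be and which measurements keep it
small. Qi, Hou, Li, Dong, Xiang and Guo \cite{qi} answered both questions
for linear regression estimation (LRE), in which a least-squares (LS)
fit is followed by a projection onto the physical states. They gave a
state-independent bound on the mean squared error (MSE) and minimized it
for two qubits, over all measurement sets and over local ones.

The error analysis is by now standard. Ref.~\cite{qi} passes through the
central limit theorem, but the covariance of an LS estimate is known
exactly \cite{rao}, and Mu \emph{et al.} \cite{mu} record it for this
model. The fast projection is due to Smolin, Gambetta and Smith
\cite{smolin}. Concentration bounds for projected LS estimates were
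proved by Gu\c{t}\u{a} \emph{et al.} \cite{guta}.

The minimization takes more work. In Ref.~\cite{qi} it is turned into a
problem about fifteen eigenvalues, which in the local case obey
majorization constraints. Xiao \emph{et al.} \cite{xiao} follow this
route in detector tomography, using Lagrange multipliers. Two shorter
arguments are known for closely related models. Comparing the arithmetic
and harmonic means of the eigenvalues settles the unrestricted case
\cite{scott}, but does not give the local minimum. Factorizing the
problem settles the case of a full tensor product of local measurement
sets \cite{zhu,xiao}, but does not cover an arbitrary list of product
projectors, which Ref.~\cite{qi} allows.

In this Letter, we obtain both minima and their equality conditions from
a single identity, Eq.~(\ref{square}). The optimization is replaced by
the two checks $5^2\times3=5\times15$ and
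$3^2+3^2+9^2=3\times6+9\times9$. This is where the simplification lies.
For the error bound and the projection we give the standard arguments,
in a few lines each, so that the whole theorem is proved. The device
behind the identity is weak duality for A-optimal experimental designs
\cite{kiefer,pukelsheim}, a subject in which the optimality of product
designs is also classical \cite{schwabe}. The weights are those of the
inverse depolarizing map, familiar from linear inversion and classical
shadows \cite{scott,guta,huang}. We combine these two ideas, and use no
theorem from those works.

\emph{Regression model and main result.}
Let $d\geq2$ be the dimension of the system. Throughout, $\|\cdot\|$ is
the Euclidean norm of a vector or the Hilbert--Schmidt norm of a matrix.
Fix an orthonormal basis $\{\Omega_i\}_{i=1}^{d^2-1}$ of the traceless
Hermitian operators. The unknown state $\rho$ and the measurement bases,
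which are rank-one projectors $P_1,\dots,P_M$, have real coordinate
vectors $\Theta$ and $\Psi^{(n)}$:
\begin{equation}\label{coords}
\rho=\frac{I}{d}+\sum_i\Theta_i\Omega_i,\qquad
P_n=\frac{I}{d}+\sum_i\Psi^{(n)}_i\Omega_i .
\end{equation}
Since $\Tr P_n^2=1$, we have $\|\Psi^{(n)}\|^2=1-1/d$.

The $N$ copies of $\rho$ are split into $M$ equal groups, and each copy
in group $n$ is measured with $\{P_n,I-P_n\}$. The outcome $P_n$ has
probability $p_n=\Tr(P_n\rho)=1/d+{\Psi^{(n)}}^{\top}\Theta$ and is
observed with frequency $\hat p_n$. The errors $e_n=\hat p_n-p_n$ are
independent, with mean zero and variance $\frac MN p_n(1-p_n)$. If $X$
is the matrix with rows ${\Psi^{(n)}}^{\top}$ and $Y_n=\hat p_n-1/d$,
then
\begin{equation}\label{model}
Y=X\Theta+e .
\end{equation}

Measurement sets are assumed informationally complete, that is, the
$p_n$ determine $\rho$. This is equivalent to $X$ having full column
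rank, because every sufficiently small $\Theta$ describes a state. Let
$\hat\Theta$ minimize $\|Y-X\hat\Theta\|$, let
$\hat\mu=I/d+\sum_i\hat\Theta_i\Omega_i$, and let the LRE $\hat\rho$ be
the density matrix nearest to $\hat\mu$. Put
\begin{equation*}
B=\frac{M}{4N}\Tr\big[(X^{\top}X)^{-1}\big].
\end{equation*}
The theorem to be proved consists of the following conclusions of
Ref.~\cite{qi}, where the first is stated only asymptotically.

1. For every state $\rho$, the estimate $\hat\mu$ is unbiased and
$\E\|\hat\rho-\rho\|^2\leq\E\|\hat\mu-\rho\|^2\leq B$.

2. If $M=O(d^2)$, then $\hat\rho$ can be computed in $O(d^4)$
operations, after a precomputation that does not involve the data.

3. For two qubits, the minimum of $B$ is $75/N$, and a complete set of
mutually unbiased bases attains it. Among sets of product projectors the
minimum is $99/N$, and the cube and tetrahedron sets attain it.

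\emph{Finite-sample properties of the LS estimate.}
We work with the reconstruction matrix $R=(X^{\top}X)^{-1}X^{\top}$. It
satisfies $RR^{\top}=(X^{\top}X)^{-1}$, so
\begin{equation}\label{R}
RX=I,\qquad B=\frac{M}{4N}\|R\|^2 .
\end{equation}
The residual $Y-XRY$ is orthogonal to the columns of $X$, and hence
$\hat\Theta=RY=\Theta+Re$. This shows that $\hat\mu$ is unbiased. Let
$r_n$ be the $n$th column of $R$. Then
$\|\hat\mu-\rho\|^2=\|\sum_ne_nr_n\|^2$, and the cross terms have mean
zero. Since $p_n(1-p_n)\leq\frac14$,
\begin{equation}\label{mse}
\E\|\hat\mu-\rho\|^2=\frac MN\sum_{n=1}^Mp_n(1-p_n)\|r_n\|^2\leq B .
\end{equation}

Ref.~\cite{qi} also notes three properties of the worst-case model in
which the $e_n$ are replaced by independent $\mathrm{N}(0,\frac{M}{4N})$
variables. In that model the same computation gives an MSE of exactly
$B$. The log-likelihood is $-\frac{2N}{M}\|Y-X\Theta\|^2$ up to a
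constant, so $\hat\Theta$ is the maximum-likelihood estimate. The Fisher
information is $\frac{4N}{M}X^{\top}X$, whose inverse is the covariance
$\frac{M}{4N}RR^{\top}$ of $\hat\Theta$, so the Cram\'er--Rao bound is
attained. These properties concern the Gaussian model and are not needed
below.

\emph{Physical estimate and computational cost.}
The nearest state is found by thresholding \cite{smolin,held}, as we now
verify. Let $\mu_1\geq\dots\geq\mu_d$ be the eigenvalues of $\hat\mu$,
and set
\begin{equation*}
t=\max_{1\leq j\leq d}\frac{\mu_1+\dots+\mu_j-1}{j}.
\end{equation*}
Split $\hat\mu-tI=Q-Z$ into its positive and negative parts, so that
$Q,Z\geq0$ and $ZQ=0$. By the choice of $t$,
$\Tr Q=\max_{0\leq j\leq d}\sum_{i\leq j}(\mu_i-t)=1$, so $Q$ is a state.
For any state $\tau$ we have $\Tr[(tI-Z)(Q-\tau)]=\Tr(Z\tau)\geq0$. As
$\hat\mu-Q=tI-Z$, it follows that
\begin{equation}\label{proj}
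\|\hat\mu-\tau\|^2\geq\|\hat\mu-Q\|^2+\|Q-\tau\|^2 .
\end{equation}
Thus $Q$ is the unique nearest state $\hat\rho$. Taking $\tau=\rho$
gives $\|\hat\rho-\rho\|\leq\|\hat\mu-\rho\|$ for every data set, which
together with (\ref{mse}) proves statement~1.

The matrix $R$ is computed in advance. Forming $RY$ then takes $O(Md^2)$
operations and assembling $\hat\mu$ takes $O(d^4)$. Finding $Q$ needs
one diagonalization, counted as usual as $O(d^3)$. This proves
statement~2.

\emph{Optimal measurement bases.}
By (\ref{R}), we must bound $\|R\|^2$ from below. Suppose that a
positive diagonal matrix $W$ and a number $K$ satisfy
\begin{equation}\label{weight}
d\,\|W\Psi^{(n)}\|^2=\Tr W=K\qquad(n=1,\dots,M).
\end{equation}
The matrix $WX^{\top}$ has columns $W\Psi^{(n)}$, so its squared norm is
$MK/d$. Its inner product with $R$ is $\Tr(RXW)=\Tr W=K$. Therefore
\begin{equation*}
\Big\|R-\frac dMWX^{\top}\Big\|^2=\|R\|^2-\frac{2dK}{M}+\frac{dK}{M},
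\end{equation*}
which is to say
\begin{equation}\label{square}
B=\frac{dK}{4N}+\frac{M}{4N}\Big\|R-\frac dMWX^{\top}\Big\|^2 .
\end{equation}
Hence $B\geq dK/(4N)$, with equality if and only if
\begin{equation}\label{equality}
X^{\top}X=\frac Md\,W^{-1}.
\end{equation}
Indeed, multiplying $R=\frac dMWX^{\top}$ on the right by $X$ gives
(\ref{equality}), and the converse follows from the definition of $R$.

For two qubits, $d=4$ and the lower bound is $K/N$. With no restriction
on the projectors, take $W=5I_{15}$. Since $4\|\Psi^{(n)}\|^2=3$,
\begin{equation*}
4\|W\Psi^{(n)}\|^2=5^2\times3=75=\Tr W,
\end{equation*}
and so $B\geq75/N$.

For local measurements we use the Pauli basis
$\frac12\sigma_l\otimes I$, $\frac12I\otimes\sigma_m$,
$\frac12\sigma_l\otimes\sigma_m$ with $l,m=1,2,3$. (The value of $B$ is
the same in every orthonormal basis.) A product projector whose factors
have unit Bloch vectors $a_n$ and $b_n$ has
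$\Psi^{(n)}=\frac12(a_n,\,b_n,\,a_n\otimes b_n)$. Take
$W=\diag(3I_3,3I_3,9I_9)$. Then
\begin{equation*}
4\|W\Psi^{(n)}\|^2=3^2+3^2+9^2=99=\Tr W,
\end{equation*}
and so $B\geq99/N$, however the pairs $(a_n,b_n)$ are chosen.

It remains to check (\ref{equality}) for the named sets. When $d$ is a
prime power there are $d+1$ mutually unbiased bases, that is,
orthonormal bases with $\Tr(P_nP_m)=1/d$ for projectors from different
bases \cite{wootters}. For $d=4$ this gives $M=20$. The matrix
$XX^{\top}$ has entries $\Tr(P_nP_m)-\frac14$, so it is block diagonal
with five blocks $I_4-\frac14J$, where $J$ is the all-ones matrix. It is
therefore an orthogonal projector of rank 15, and $X$ has full column
rank. Multiplying $(XX^{\top})^2=XX^{\top}$ by $R$ on the left and
$R^{\top}$ on the right gives $X^{\top}X=I_{15}$. This is
(\ref{equality}) for $W=5I_{15}$.

In the cube and tetrahedron sets \cite{burgh}, $(a,b)$ runs over
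$S\times S$. For the cube set, $S$ consists of the six signed coordinate
vectors of $\mathbb{R}^3$. For the tetrahedron set it consists, up to a
rotation, of the four vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even
number of minus signs. In both cases $a$ averages to $0$ over $S$, and
$aa^{\top}$ averages to $\frac13I_3$. Averaging $\Psi\Psi^{\top}$ over
$a$ and $b$ separately gives
\begin{equation*}
\frac1MX^{\top}X
=\frac14\diag\Big(\frac{I_3}{3},\frac{I_3}{3},\frac{I_9}{9}\Big),
\end{equation*}
which is (\ref{equality}) for the local weights. This proves statement~3
and completes the proof of the theorem.

\emph{Discussions and conclusions.}
Condition (\ref{weight}) extends directly to rank-one product projectors
on $k$ subsystems of dimensions $d_1,\dots,d_k$. Let $u_j$ be the
coordinate vector of the $j$th factor, now including a first entry
$1/\sqrt{d_j}$ along the normalized identity. Let
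$W_j=\diag(1,d_j+1,\dots,d_j+1)$, of size $d_j^2$. Then
\begin{equation*}
d_j\|W_ju_j\|^2=1+(d_j+1)^2(d_j-1)=\Tr W_j .
\end{equation*}
Both sides are multiplicative under tensor products, and deleting the
coordinate of the overall identity lowers each by one. So (\ref{weight}),
and with it (\ref{square}) and the criterion (\ref{equality}), holds with
\begin{equation*}
K=\prod_{j=1}^k\big[1+(d_j+1)^2(d_j-1)\big]-1 .
\end{equation*}
The case $k=1$ gives $B\geq d(d+1)^2(d-1)/(4N)$ for unrestricted
measurements. For local measurements on $k$ qubits we get
$B\geq2^k(10^k-1)/(4N)$. The $k$-fold cube and tetrahedron sets attain
this value: $u_ju_j^{\top}$ averages to $\frac12W_j^{-1}$ on each qubit,
and the tensor product of these relations gives (\ref{equality}).

The identity also determines the true worst-case MSE of $\hat\mu$. At
$\rho=I/d$, Eq.~(\ref{mse}) gives an MSE of $4(d-1)B/d^2$, which is at
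least $(d-1)K/(dN)$ for every set obeying (\ref{weight}). For an optimal
set, $r_n=\frac dMW\Psi^{(n)}$, so $\|r_n\|^2=dK/M^2$ for all $n$. The
named sets also satisfy $\sum_nP_n=\frac MdI$, so the $p_n$ average to
$1/d$. Concavity of $p(1-p)$ then gives, for every $\rho$,
\begin{equation*}
\E\|\hat\mu-\rho\|^2=\frac{dK}{NM}\sum_np_n(1-p_n)\leq\frac{(d-1)K}{dN}.
\end{equation*}
These sets therefore minimize $\sup_\rho\E\|\hat\mu-\rho\|^2$ itself
within their classes. For two qubits the minima are $225/(4N)$ and
$297/(4N)$, three quarters of the corresponding values of $B$. In
particular, the remark in Ref.~\cite{qi} that $B$ is asymptotically
tight should be read as a statement about the Gaussian model.

In summary, the MSE bound of LRE is a multiple of the squared norm of
the reconstruction matrix. Completing that square gives the least value
of the bound, the condition for attaining it, and the exact excess of
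every other measurement set in the class.

\begin{thebibliography}{99}
\bibitem{qi} B. Qi, Z. Hou, L. Li, D. Dong, G. Xiang, and G. Guo,
Sci. Rep. \textbf{3}, 3496 (2013). We refer to the version
arXiv:1304.6827.
\bibitem{rao} C. R. Rao and H. Toutenburg, \emph{Linear Models: Least
Squares and Alternatives}, 2nd ed. (Springer, New York, 1999).
\bibitem{mu} B. Mu, H. Qi, I. R. Petersen, and G. Shi, \emph{Quantum
tomography by regularized linear regression}, arXiv:1904.11839,
Sec.~2.4.
\bibitem{smolin} J. A. Smolin, J. M. Gambetta, and G. Smith,
Phys. Rev. Lett. \textbf{108}, 070502 (2012).
\bibitem{guta} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp,
\emph{Fast state tomography with optimal error bounds},
arXiv:1809.11162.
\bibitem{xiao} S. Xiao, Y. Wang, D. Dong, and J. Zhang, \emph{Optimal
and two-step adaptive quantum detector tomography}, arXiv:2106.09255,
Secs.~3.2 and 3.3.
\bibitem{scott} A. J. Scott, J. Phys. A \textbf{39}, 13507 (2006);
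arXiv:quant-ph/0604049.
\bibitem{zhu} H. Zhu and B.-G. Englert, Phys. Rev. A \textbf{84},
022327 (2011); arXiv:1105.4561.
\bibitem{kiefer} J. Kiefer, Ann. Statist. \textbf{2}, 849 (1974).
\bibitem{pukelsheim} F. Pukelsheim, J. Statist. Plann. Inference
\textbf{4}, 339 (1980).
\bibitem{schwabe} R. Schwabe, \emph{Optimum Designs for Multi-Factor
Models} (Springer, New York, 1996).
\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys.
\textbf{16}, 1050 (2020).
\bibitem{held} M. Held, P. Wolfe, and H. P. Crowder, Math. Program.
\textbf{6}, 62 (1974).
\bibitem{wootters} W. K. Wootters and B. D. Fields, Ann. Phys.
\textbf{191}, 363 (1989).
\bibitem{burgh} M. D. de Burgh, N. K. Langford, A. C. Doherty, and
A. Gilchrist, Phys. Rev. A \textbf{78}, 052122 (2008).
\end{thebibliography}
\end{document}
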